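# Contextual Packaging without Pre-Learned Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong and Johnson model the packaging of meal kit boxes as a contextual bandit with $K$ actions and horizon $T$. Their main theorem gives regret $\tilde O(K^5\sqrt T)$ under a directional structure, provided that an ordering of the contexts and an ordering of the actions have both been learned exactly in advance.

We remove this proviso and determine the price of doing so. Suppose that the context ordering is only known to lie in a class of dimension $d$, such as the linear scores of $d$ features. If the action ordering is known, the minimax regret is $\tilde\Theta(\sqrt{(K+d)T})$. This is a factor $\sqrt K$ below the guarantee of general policy-class methods. If the action ordering is also unknown, the minimax regret is $\tilde\Theta(\sqrt{KdT})$ in the worst case over such classes. No smoothness, margin or density assumption is used.

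**Key words:** Contextual bandits, Contextual packaging, Increasing differences, Single-index models, Minimax regret

## 1. Introduction

A meal kit provider chooses ice and insulation for every box it ships. Too little spoils the food, and too much wastes material. Gong and Johnson formalize this choice as the *contextual packaging* problem. They observe that heavier packaging becomes relatively more attractive as shipping conditions become harsher, and they call this *directional structure*. Their Theorem 4 shows that an elimination algorithm has regret $\tilde O(K^5\sqrt T)$.

### 1.1. Motivation

That algorithm must be told which of any two boxes faces harsher conditions, and which of any two packaging options is heavier. The first ordering is the more demanding input, since it has to weigh temperature, transit time and contents against each other. Gong and Johnson fit both orderings to historical records, which they report to be sparse in failures and confounded by past decisions. Their guarantee does not cover an incorrect fit.

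It is therefore natural to supply a class of candidate orderings and let the algorithm choose online. General methods can do so, but they multiply the complexity of the class by the number of actions. We ask whether directional structure avoids this product.

### 1.2. Our Work

- **Unknown context ordering.** Our main result, Theorem 2, gives regret $\tilde O(\sqrt{(K+d)T})$. Up to logarithms, learning the context ordering online is free whenever $d\le K$.
- **Neither ordering known.** Theorem 3 gives regret $\tilde O(\sqrt{KdT})$ with no information about the order of the actions.
- **Optimality.** Theorem 1 shows that both bounds are tight up to logarithms.

| Available information | Gong and Johnson | Policy-class methods | This paper |
|---|---|---|---|
| Both orderings | $K^5\sqrt T$ | $K\sqrt T$ | $\sqrt{KT}$ |
| Context ordering only | not covered | $K\sqrt T$ | $\sqrt{KT}$ |
| Action ordering and a class of context orderings | not covered | $\sqrt{K(K+d)T}$ | $\sqrt{(K+d)T}$ |
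| A class of context orderings only | not covered | $\sqrt{K(K+d)T}$ | $\sqrt{KdT}$ |

**Table 1.** Regret under directional structure, omitting logarithms. Each entry in the last column has a matching lower bound.

The additive bound rests on one observation. Suppose an unknown action improves on the current policy over an unknown set of harsh contexts. Then *any heavier action* can be used to locate a set on which the unknown action helps. The search for the set and the search for the action can thus be carried out separately.

We assume directional structure itself, which is Property 1 of Gong and Johnson and the hypothesis in their Table 1. With known orderings, their proof needs only its consequence that the optimal action is monotone. Remark 1 explains why that consequence cannot give the additive bound.

### 1.3. Paper Layout

Section 2 reviews earlier work and Section 3 states the model. Section 4 contains the structural lemmas and the lower bounds. Section 5 proves the main theorem, Section 6 treats an unknown action ordering, and Section 7 concludes. Four proofs are deferred to appendices.

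## 2. Literature Review

### 2.1. Contextual Bandits

EXP4 has regret $O(\sqrt{KT\log N})$ against $N$ policies (Auer et al. 2002). Beygelzimer et al. (2011) extend this to infinite classes by covering them on an initial sample. An optimal policy in our model is described by an ordering and at most $K$ labeled intervals, so $\log N=\tilde O(K+d)$. This gives the middle column of Table 1, the best earlier guarantee we know of. Agarwal et al. (2012) show that the product of $K$ and $\log N$ is essentially unavoidable for general classes.

Chatterjee and Sen (2021) study two arms whose rewards are monotone in an observed context. Unknown indices appear in work on single-index bandits. Ma and Cai (2026) obtain one-dimensional nonparametric rates, and Dey et al. (2026) obtain $\tilde\Theta(T^{2/3})$ for non-monotone links. Arya and Ong (2026) learn a two-arm decision boundary under a local stability condition. These models differ from ours, which restricts only the differences between actions.

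### 2.2. Monge Structure and Learning Tools

Directional structure is the increasing differences condition of Topkis (1978), or the Monge condition of matrix searching (Aggarwal et al. 1987). Hütter et al. (2019) estimate Monge matrices with unknown row and column orders from noisy entries, without bandit feedback.

Our two statistical subroutines adapt known tools. The first is a truncated sequential test in the manner of Wald (1945). The second combines sleeping experts (Freund et al. 1997, Blum and Mansour 2007) with the second-order product update (Cesa-Bianchi et al. 2007, Gaillard et al. 2014). The doubling of sampling rates in Section 6 is in the spirit of Clarkson (1995).

## 3. Problem Formulation

Contexts $x_1,\dots,x_T$ are I.I.D. from an unknown distribution $\mu$ on an arbitrary space. After seeing $x_t$, the provider chooses $a_t\in[K]$, where $K\ge2$. It observes a cost $L_t\in[0,1]$, drawn from a fixed law that depends on $(x_t,a_t)$ and has mean $\ell(x_t,a_t)$. Put
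$$\gamma_b(x)=\ell(x,b)-\min_a\ell(x,a),\qquad \mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\gamma_{a_t}(x_t).$$

The provider knows a class $\Psi$ of real-valued scores on contexts. Let $d\ge1$ bound the VC dimension of the comparison sets $\{(x,x'):\psi(x)\ge\psi(x')\}$, $\psi\in\Psi$. Linear scores on $\mathbb R^d$ qualify, as does any list of at most $2^d$ scores. We make the usual measurability assumptions.

**Property 1 (Directional Structure).** *There is an unknown $\psi\in\Psi$ such that, for all actions $a<b$, the difference $\ell(x,a)-\ell(x,b)$ is a nondecreasing function of $\psi(x)$.*

The action ordering is *unknown* if Property 1 holds only after an unknown relabeling of the actions. Gong and Johnson treat the case of a single score and no relabeling.

We append to each context a sequence of independent uniform variables, on which $\ell$ and $\psi$ do not depend. Randomized sets and policies then become ordinary ones. For a current policy $\pi$, write
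$$\gamma_\pi(x)=\gamma_{\pi(x)}(x),\quad R(\pi)=\int\gamma_\pi\,d\mu,\quad g_b=\gamma_\pi-\gamma_b,\quad M_b(C)=\mathbb E[g_b(x)\mid x\in C].$$
Thus $g_b(x)$ is the saving from switching to $b$. The *cells* of $\pi$ are the sets $X_s=\{\pi=s\}$, and $\mu_s=\mu(\cdot\mid X_s)$. On each cell, every $g_b$ is a monotone function of $\psi$.

**Conventions.** In the upper bounds, $V$ denotes $K+d$ or $Kd$. We may assume $V\le T$, since regret never exceeds $T$. Let $\lambda=\lceil C_0\log T\rceil$ for a large absolute constant $C_0$. We write $A\lesssim B$ if $A\le C\lambda^CB$ for an absolute constant $C$. A *dyadic* number is an integer power of two. All scales below are polynomial in $T$ and $\lambda$, so each loop over dyadic scales has at most $\lambda/2$ steps.

"With high probability" (w.h.p.) means with conditional failure probability $O(e^{-\lambda})$. We invoke only $(T\lambda)^{O(1)}$ such events. For large $C_0$ their failures contribute $O(1)$ to the regret, and we argue on the event that none fails.

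## 4. Structural Properties

Throughout Sections 4.1 and 4.2, $\pi$ is an arbitrary policy with $R(\pi)>\varepsilon/2$, where $T^{-1/2}\le\varepsilon\le1$. We show that a simple modification of $\pi$ saves $\gtrsim\varepsilon$.

### 4.1. One Substitute per Block

At level $j\ge0$, divide the actions into *blocks* of $2^j$ consecutive labels, the last possibly truncated. For $j\ge1$, each block $v$ has a lower and an upper half. Let $D_v$ be the set of contexts at which $\pi$ uses the lower half of $v$.

**Lemma 1.** *Possibly after reversing both orderings, there are a level $j\ge1$ and dyadic numbers $\Delta,p\le1\le k$ with*
$$kp\Delta\gtrsim\varepsilon,\qquad kp\le1,\qquad k2^{j-1}\le K, \tag{1}$$
*for which the following holds. Each of $k$ target blocks $v$ has an upper action $b_v$ and a set $H_v\subseteq D_v$ such that $\mu(H_v)\ge p$ and $g_{b_v}\ge\Delta$ on $H_v$. Moreover, $\psi$ is larger on $H_v$ than on $D_v\setminus H_v$.*

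*Proof.* Let $m_j(x)$ be the least value of $\ell(x,\cdot)$ in the level-$j$ block containing $\pi(x)$. Then $\gamma_\pi=\sum_{j\ge1}(m_{j-1}-m_j)$. Hence one level, together with one choice of the half containing $\pi(x)$, contributes $\gtrsim\varepsilon$ to $R(\pi)$. By symmetry, suppose it is the lower half. On $D_v$, the difference $m_{j-1}-m_j$ is the positive part of
$$G_v(x)=\max_{b\text{ upper}}\ \min_{a\text{ lower}}\bigl(\ell(x,a)-\ell(x,b)\bigr).$$
Grouping its values dyadically gives $\Delta$ such that the sets $H_v=D_v\cap\{G_v\ge\Delta\}$ satisfy $\Delta\sum_v\mu(H_v)\gtrsim\varepsilon$.

For each $b$, the inner minimum is nondecreasing in $\psi$. The finitely many sets on which these minima are at least $\Delta$ are therefore nested upper sets. Their union is one of them, and we let $b_v$ be the corresponding action. Then $g_{b_v}\ge\Delta$ on $H_v$.

Finally, group the masses $\mu(H_v)$ dyadically to obtain $p$ and $k$. The sets $H_v$ are disjoint, and each target block has more than $2^{j-1}$ actions. This gives (1). □

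### 4.2. A Sparse Net of Actions

Blocks are unavailable when the action ordering is unknown. The next two lemmas replace them.

**Lemma 2.** *For every $\Delta>0$ there is a set $B$ of actions such that, for every context $x$ and every $y\ge0$,*
$$\min_{b\in B}\gamma_b(x)\le\Delta,\qquad \#\{b\in B:\gamma_b(x)\le y\}\le6(1+y/\Delta).$$

The proof is in Appendix A.

**Lemma 3.** *There are dyadic numbers $\Delta,u,\rho\le1\le h,k$ with*
$$khu\rho\Delta\gtrsim\varepsilon,\qquad khu\le1,\qquad kh\le K, \tag{2}$$
*for which the following holds. The set $B$ of Lemma 2 contains $k$ target actions $b$, with disjoint collections $S_b$ of $h$ cells each. Every $s\in S_b$ satisfies $\mu(X_s)\ge u$ and $\mu_s(g_b\ge\Delta)\ge\rho$.*

*Proof.* Choose a dyadic $\Delta$ with $\Delta\,\mu(\gamma_\pi\ge2\Delta)\gtrsim\varepsilon$. The sets $\{g_b\ge\Delta\}$, $b\in B$, cover $\{\gamma_\pi\ge2\Delta\}$. Within a cell they are half-lines in $\psi$, so two of them have the same union as all of them. Assign to cell $s$ the action $b(s)$ of the one with greater mass. Then
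$$\Delta\sum_s\mu(X_s)\,\mu_s(g_{b(s)}\ge\Delta)\gtrsim\varepsilon.$$
Group the cells dyadically by the two factors in this sum, and keep the group contributing most. Then group the actions dyadically by the number of kept cells assigned to them. Rounding down gives $u,\rho,h,k$. □

### 4.3. Negative Results from Table 1

**Theorem 1.** *(i) Let $\Psi$ be the linear scores on $\mathbb R^d$ and let $T\ge\max(K,d)$. Every algorithm has regret $\Omega(\sqrt{(K+d)T})$ on some instance satisfying Property 1.*

*(ii) Let $T\ge Kd$. For some class $\Psi$ of dimension at most $d$, every algorithm has worst-case regret $\Omega(\sqrt{KdT/\log K})$ when the action ordering is unknown.*

*Proof of (i).* Costs that ignore the context satisfy Property 1, so the $\Omega(\sqrt{KT})$ bound of Auer et al. (2002) applies.

For the other term, let the context be uniform on the standard basis, and draw $\sigma$ uniformly from $\{\pm1\}^d$. Costs are Bernoulli. Action 1 has mean $1/2$, and every other action has mean $1/2-\alpha\langle\sigma,x\rangle$, where $\alpha=\frac18\sqrt{d/T}$. Property 1 holds with $\psi(x)=\langle\sigma,x\rangle$.

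Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $16\alpha^2T/d=1/4$, and hence by total variation less than $1/2$. Averaged over $\sigma$, each decision is therefore suboptimal with probability at least $1/4$. The regret is at least $\alpha T/4$. □

Part (ii) is proved in Appendix B.

## 5. Main Algorithm

### 5.1. Trials, Tests and Cuts

A *trial* of $b$ at $x$ plays $\pi(x)$ or $b$ with equal probability. It reports $Y=2L$ in the first case and $Y=-2L$ in the second. Thus $|Y|\le2$ and $\mathbb E[Y\mid x]=g_b(x)$.

Before each round, the algorithm designates disjoint regions and one action for each. It runs a trial if the context falls in one of them, and otherwise follows $\pi$. We *charge* $\max(0,-M_b(C))$ for each trial of $b$ on region $C$. The expected regret of a round is at most $R(\pi)$ plus its expected charge.

Chernoff's bound gives two elementary facts. First, w.h.p. a region of mass at least $p$ receives $n$ contexts within $O((n+\lambda)/p)$ rounds. Disjoint regions are served concurrently. Second, $O(\lambda/p)$ draws suffice for a *mass check at level $p$*. W.h.p. it passes a set of mass at least $p/2$ and fails a set of mass below $p/4$. It also estimates the mass of a passing set within a factor of two.

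**Lemma 4 (Test).** *Given a precision $\tau\in(0,1]$ and a threshold $\theta\in[-16\tau,1]$, there is a test using $O(\lambda/\tau^2)$ trials of $b$ on $C$. W.h.p. it accepts if $M_b(C)\ge\theta$, rejects if $M_b(C)<\theta-\tau$, and has total charge $O(\lambda/\tau)$.*

The next subroutine approximates a level set. Because errors within $\tau$ of the level are forgiven, its sample size is linear in $1/\delta$.

**Lemma 5 (Cut).** *Let $(\nu,D)$ be $(\mu,K+d)$ or $(\mu_s,d+1)$. Let $C$ be a known region. Let the action $q(x)$ and the level $\theta(x)\in[-5,2]$ be known functions of $\pi(x)$, and put $g(x)=g_{q(x)}(x)$. For $\tau,\delta\in[(T\lambda)^{-O(1)},1]$, one can use $O(D\lambda/(\tau\delta))$ draws from $\nu$, with trials only on $C$, to find $C'\subseteq C$ such that w.h.p.*
$$\int_{C\setminus C'}(g-\theta-\tau)^+\,d\nu+\int_{C'}(\theta-\tau-g)^+\,d\nu\le\delta. \tag{3}$$

We call $C'$ the *cut* of $C$ at level $\theta$, and the left side of (3) its *error*. Lemmas 4 and 5 are proved in Appendices C and D.

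### 5.2. From Improvement to Regret

An *improver of complexity $V$* takes $\pi$ and $\varepsilon\in[T^{-1/2},1]$ with $R(\pi)\le\varepsilon$. It uses $\lesssim V/\varepsilon^2$ rounds, incurs charge $\lesssim V/\varepsilon$, and returns $\lesssim1$ candidate policies. If $R(\pi)>\varepsilon/2$, some candidate must save at least $\kappa\varepsilon$, for a fixed $\kappa\le1$ with $\kappa\gtrsim1$.

**Lemma 6.** *An improver of complexity $V$ yields regret $\lesssim\sqrt{VT}$.*

*Proof.* Start from any policy, and let $\varepsilon=1,1/2,\dots$ run through the dyadic values that are at least $\sqrt{V/T}$. For each $\varepsilon$, repeat the following $\lceil1/\kappa\rceil$ times. Run the improver. Test each candidate against $\pi$ on the whole space, with threshold $\kappa\varepsilon$ and precision $\kappa\varepsilon/2$; Lemma 4 applies unchanged to trials of a policy. Adopt an accepted candidate if there is one.

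Each adoption lowers $R(\pi)$ by at least $\kappa\varepsilon/2$, and one occurs whenever $R(\pi)>\varepsilon/2$. The phase therefore ends with $R(\pi)\le\varepsilon/2$. Its regret is $\lesssim\varepsilon\cdot V/\varepsilon^2+V/\varepsilon$. These bounds sum to $\lesssim\sqrt{VT}$, and following the final policy until time $T$ adds at most $\sqrt{VT}$. All terms are nonnegative, so the bound also holds if the horizon ends earlier. □

### 5.3. Separating the Two Searches

Our improver runs Algorithm 1 for each of the $\lesssim1$ tuples satisfying (1), in both directions of the action ordering. Note that (1) implies $\Delta\gtrsim\varepsilon$ and $p\gtrsim\varepsilon/K$.

---

**Algorithm 1: Search by Proxy**

Set $\delta=kp\Delta/(128\lambda^2)$ and $C_v=D_v$. All mass checks are at level $p$. A block is initially live if $D_v$ passes the check.

For $\tau=1,1/2,\dots,\Delta/16$, do the following in all live blocks concurrently.

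1. Test every upper action on $C_v$ with threshold $-16\tau$ and precision $\tau$. Let the *proxy* $q_v$ be the largest accepted action. Drop the block if there is none.
2. Set $(\theta_v,\theta_v')=(-2,2)$ and $E_v=C_v$. While $\theta_v'-\theta_v>\tau$, cut $C_v$ with action $q_v$ at the midpoint level. If the result passes the mass check, make it $E_v$ and move $\theta_v$ to the midpoint. Otherwise move $\theta_v'$ to the midpoint.
3. Test every upper action on $E_v$ with threshold $\Delta/2$ and precision $\Delta/4$. If one is accepted, record it with $E_v$ and retire the block.
4. Otherwise replace $C_v$ by its cut with action $q_v$ at level $\theta_v-3\tau$. Drop the block if the result fails the mass check.

Return $\pi$, modified to use each recorded action on its recorded set.

---

Concurrent cuts are made by a **single** call to Lemma 5 on the union of the live regions, with $\nu=\mu$ and parameters $\tau,\delta$. In this way the blocks share the cost of learning $\psi$.

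**Lemma 7.** *This procedure is an improver of complexity $K+d$.*

*Proof.* **Resources.** Steps 1 and 3 each run at most $K$ tests, of precision at least $\Delta/16$. Their charge is $\lesssim K/\Delta\lesssim K/\varepsilon$. A block has at most $2^{j-1}$ candidate actions, and its regions have mass at least $p/4$. These steps therefore take
$$\lesssim\frac{2^j}{p\Delta^2}\le\frac{2K}{kp\Delta^2}\lesssim\frac K{\varepsilon^2}$$
rounds. A cut takes $\lesssim(K+d)/(\tau\varepsilon)\lesssim(K+d)/\varepsilon^2$ rounds. Step 1 ensures $M_{q_v}(C_v)\ge-17\tau$, so its charge is $\lesssim(K+d)/\varepsilon$. Mass checks take $\lesssim K/\varepsilon$ rounds. None of these bounds requires the tuple to be the right one.

**Errors.** Now assume $R(\pi)>\varepsilon/2$, and take the tuple of Lemma 1. There are at most $\lambda^2$ calls to Lemma 5, so their errors total at most $kp\Delta/128$. The integrands in (3) are nonnegative, so the errors split among the blocks. At least $k/2$ target blocks have total error at most $p\Delta/64$. Fix such a block and omit the subscript $v$.

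We show that the block retires. Until it does, we maintain at the start of stage $\tau$ that
$$\mu(C\cap H)\ge3p/4,\qquad M_b(C)\ge-16\tau. \tag{4}$$
Both inequalities hold initially.

**The proxy.** By (4), Step 1 accepts $b$, so $q\ge b$. Hence $g_q-g_b=\ell(\cdot,b)-\ell(\cdot,q)$ is nondecreasing in $\psi$. Define
$$c=\Delta+\inf_H(g_q-g_b).$$
On $H$ we have $g_b\ge\Delta$, and thus $g_q\ge c$. In particular $c\le1$. On $C\setminus H$, monotonicity gives $g_q-g_b\le c-\Delta$. Consequently
$$g_q\ge c\ \text{ on }H,\qquad g_b\ge\Delta-(c-g_q)^+\ \text{ on }C. \tag{5}$$

By the first inequality, a cut at a level at most $c-2\tau$ removes from $H$ a mass of at most its error divided by $\tau$. Since $\tau\ge\Delta/16$, all such losses during the run total at most $p/4$.

By the second inequality, a cut $E$ at any level $\theta$ with $\mu(E)\ge p/4$ satisfies
$$M_b(E)\ge\Delta-(c-\theta+\tau)^+-\frac1{\mu(E)}\int_E(\theta-\tau-g_q)^+\,d\mu\ \ge\ \frac{15\Delta}{16}-(c-\theta+\tau)^+. \tag{6}$$
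This also holds for the initial choice $(\theta,E)=(-2,C)$, for which the integral vanishes.

**The bisection.** Every midpoint at most $c-2\tau$ passes the mass check. Thus $\theta'>c-2\tau$ throughout, and Step 2 ends with $\theta>c-3\tau$.

If $\theta\ge c+\tau$, or if $\tau=\Delta/16$, then (6) gives $M_b(E)\ge11\Delta/16$, and Step 3 retires the block. So if the block reaches Step 4, it is cut at a level in $(c-6\tau,c-2\tau)$. This preserves the first part of (4). By (6), the new region has $M_b(C)\ge-7\tau\ge-16(\tau/2)$, which is the second part for the next stage. The block therefore retires by the last stage.

**The saving.** Every record, whether or not it comes from a target block, has mass at least $p/4$ and mean saving at least $\Delta/4$. The recorded sets are disjoint. The returned policy thus saves at least $kp\Delta/32\gtrsim\varepsilon$. □

Lemmas 6 and 7 give our main result.

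**Theorem 2.** *Under Property 1, there is an algorithm that knows only $K$, $T$, the action ordering and the class $\Psi$, and that satisfies*
$$\mathrm{Regret}(T)\le C\sqrt{(K+d)T}\,\log^C(2T)$$
*for an absolute constant $C$.*

**Remark 1. Monotone optimal actions are not enough.** Any class of $N$ policies can be read as a class of scores, and an optimal policy is trivially monotone in itself. Under that assumption alone, the $\Omega(\sqrt{KT\log N/\log K})$ lower bound of Agarwal et al. (2012) applies for large $T$. Theorem 2 is therefore false under the weak directional structure of Gong and Johnson.

**Remark 2. Scope.** The guarantees are statistical. The logarithmic factors are large, and the cut routine may maintain exponentially many weights. The policies played need not be monotone in any member of $\Psi$, and the algorithm never has to identify $\psi$.

## 6. Unknown Action Ordering

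Without the action ordering we cannot choose a proxy, so we examine pairs consisting of a cell and an action. There are up to $K^2$ pairs. Each action begins with a small random sample of cells and earns a larger sample by finding improvements.

Fix a tuple satisfying (2), so that $\Delta\gtrsim\varepsilon$. Define
$$\sigma_t=\min\Bigl(1,\frac{16\lambda2^t}h\Bigr),\qquad w_\tau=\frac{24\lambda}{uk}\Bigl(1+\frac{\varepsilon+8\tau}\Delta\Bigr),$$
$$W_\tau=\frac{512\lambda Kw_\tau}h,\qquad Q_\tau=\Bigl\lceil\frac{32\lambda^2W_\tau}{\rho kh}\Bigr\rceil.$$
Below, action labels serve only as an arbitrary order of priority.

---

**Algorithm 2: Search by Doubling**

Keep the cells that pass a mass check at level $2u$. All actions are initially active. For each pass $t=0,1,\dots,\log_2h$:

1. Each active action $b$ selects each kept cell $s$ independently with probability $\sigma_t$. A selected pair starts with $C_{sb}=X_s$.
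2. For $\tau=1,1/2,\dots,\Delta/4$:
   - (a) If the estimates of $\mu_s(C_{sb})$ over the remaining pairs of $b$ sum to more than $8\sigma_tw_\tau$, discard all those pairs.
   - (b) Each cell retains only its $Q_\tau$ pairs with the smallest action labels. Call it *full* if it has that many.
   - (c) Replace each $C_{sb}$ by its cut with action $b$, using $\nu=\mu_s$ and $\delta=\rho\tau/(16\lambda)$. The level is $-2\tau$, except in the last stage, where it is $2\tau$.
   - (d) Discard pairs that fail a mass check under $\mu_s$ at level $\rho$.
3. A cell with a surviving pair is *solved*. It records the survivor with the smallest label and gives that action one credit. Only actions with at least $2^t$ credits in this pass remain active.

Return $\pi$, modified according to one record in each solved cell.

---

Cells work concurrently. Each serves its pairs in turn, using separate draws for each pair.

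**Theorem 3.** *If Property 1 holds after an unknown relabeling of the actions, there is an algorithm with*
$$\mathrm{Regret}(T)\le C\sqrt{KdT}\,\log^C(2T)$$
*for an absolute constant $C$.*

*Proof.* We show that running Algorithm 2 for all tuples in (2) is an improver of complexity $Kd$. Lemma 6 then applies.

**Individual pairs.** A pair surviving a nonfinal stage $\tau$ has $\mu_s(C_{sb})\ge\rho/4$ and $\int_{C_{sb}}(-3\tau-g_b)^+\,d\mu_s\le\rho\tau/16$. Its mean saving is therefore at least $-4\tau$, and its part with $g_b<-4\tau$ has mass at most $\rho/16$. Hence every pair *entering* stage $\tau$ satisfies
$$M_b(C_{sb})\ge-8\tau,\qquad \rho/4\le\mu_s(C_{sb})\le2\mu_s(g_b\ge-8\tau). \tag{7}$$
This is trivial for $\tau=1$. In the final stage, (3) instead gives
$$\int_{C_{sb}}g_b\,d\mu_s\ge\tau\rho/4-\delta\ge\rho\Delta/32 \tag{8}$$
for every survivor.

At every stage, $g_b\ge\Delta$ implies $g_b-\theta-\tau\ge\tau$. A cut thus removes at most $\rho/(16\lambda)$ of the $\mu_s$-mass of $\{g_b\ge\Delta\}$. A pair with $\mu_s(g_b\ge\Delta)\ge\rho$ is therefore never discarded in Step 2(d).

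**Resources.** A pass awards at most $K$ credits, so at most $2K/2^t$ actions are active in pass $t$. After Step 2(a),
$$\sum_{(s,b)}\mu_s(C_{sb})\le\frac{2K}{2^t}\cdot16\sigma_tw_\tau\le W_\tau\lesssim\frac{K\tau}{khu\Delta}\lesssim\frac{K\rho\tau}\varepsilon.$$
Each pair needs $n\lesssim d/(\rho\tau^2)$ draws from its cell, and w.h.p. $O(n\mu_s(C_{sb}))$ of them are trials. By (7), the charge of a stage is $O(\tau nW_\tau)\lesssim Kd/\varepsilon$.

Kept cells have mass at least $u/2$, and $Q_\tau\lesssim K\tau/(\varepsilon kh)$. The duration of a stage is thus
$$\lesssim\frac{Q_\tau n}u\lesssim\frac{Kd}{\varepsilon\,khu\rho\tau}\lesssim\frac{Kd}{\varepsilon^2}.$$
By (7), at most $4W_\tau/\rho$ pairs reach Step 2(b). So at most $kh/(8\lambda^2)$ cells are full in any stage, and at most $kh/8$ are ever full.

**Most targets survive Step 2(a).** Assume $R(\pi)>\varepsilon/2$, and take the tuple of Lemma 3. The inequality $g_b\ge-8\tau$ means $\gamma_b\le\gamma_\pi+8\tau$. Lemma 2 and $R(\pi)\le\varepsilon$ give
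$$\sum_{b\in B}\ \sum_{s\text{ kept}}\mu_s(g_b\ge-8\tau)\le\frac{12}u\Bigl(1+\frac{\varepsilon+8\tau}\Delta\Bigr)=\frac{kw_\tau}{2\lambda}.$$
For at least $k/2$ targets, the inner sum is consequently at most $w_\tau$ for every $\tau$. Fix such a target $b$.

Since $khu\le1$, we have $\sigma_tw_\tau\ge24\lambda$. By Chernoff's bound, w.h.p. the inner sum restricted to the cells selected by $b$ is at most $2\sigma_tw_\tau$. By (7) and the accuracy of the mass estimates, Step 2(a) never discards the pairs of $b$.

**Each such target accounts for half its cells.** Consider a pass in which $b$ is active. Let $Z$ be the set of cells that actions with smaller labels either solve or fill to capacity in this pass. Generate the draws of each pair from its own independent stream, which does not change the law of the algorithm. Smaller labels have priority, so, given the earlier passes, $Z$ is independent of the selection made by $b$.

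If $|S_b\cap Z|\ge h/2$, then half of $S_b$ is solved or full. Suppose instead that $|S_b\setminus Z|>h/2$. Every selected cell in $S_b\setminus Z$ is solved and gives its credit to $b$. In a nonfinal pass, $b$ selects at least $2^t$ such cells w.h.p.: either $\sigma_t=1$ and $2^t\le h/2$, or their expected number is at least $8\lambda2^t$. Thus $b$ stays active. In the final pass it selects all of them.

In every case, at least half of $S_b$ is eventually solved or full. Summing over the $k/2$ targets and subtracting the full cells leaves at least $kh/8$ solved cells. By (8), the returned policy saves at least $(kh/8)(u/2)(\rho\Delta/32)\gtrsim\varepsilon$. □

## 7. Conclusions

Under directional structure, $\sqrt T$ regret requires neither ordering to be learned offline, and the two orderings have different values. Knowing the action ordering makes the complexity of the context ordering enter additively. Without it, that complexity can multiply the number of actions. It remains open whether the additive rate can be attained in polynomial time for linear scores.

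## References

Agarwal A, Dudík M, Kale S, Langford J, Schapire RE (2012) Contextual bandit learning with predictable rewards. *AISTATS*. arXiv:1202.1334.

Aggarwal A, Klawe MM, Moran S, Shor P, Wilber R (1987) Geometric applications of a matrix-searching algorithm. *Algorithmica* 2:195–208.

Arya S, Ong CS (2026) Elicitation and decision geometry in single-index bandits. arXiv:2609.35622.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.

Beygelzimer A, Langford J, Li L, Reyzin L, Schapire RE (2011) Contextual bandit algorithms with supervised learning guarantees. *AISTATS*. arXiv:1002.4058.

Blum A, Mansour Y (2007) From external to internal regret. *Journal of Machine Learning Research* 8:1307–1324.

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4):929–965.

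Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352.

Chatterjee S, Sen S (2021) Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands. arXiv:2110.10245.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Dey D, Bhore S, Ghosh A (2026) Optimal regret for single index bandits. arXiv:2605.09454.

Freund Y, Schapire RE, Singer Y, Warmuth MK (1997) Using and combining predictors that specialize. *STOC*.

Gaillard P, Stoltz G, van Erven T (2014) A second-order bound with excess losses. *COLT*.

Gong EXY, Johnson M. How not to overpackage: AI for sustainability in HelloFresh's service supply chain. Manuscript submitted to *Management Science*.

Hütter JC, Mao C, Rigollet P, Robeva E (2019) Estimation of Monge matrices. arXiv:1904.03136.

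Ma W, Cai TT (2026) Nonparametric bandits with single-index rewards: Optimality and adaptivity. arXiv:2512.24669.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321.

Wald A (1945) Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics* 16(2):117–186.

## Appendix A: Proof of Lemma 2

Label the actions in their true order, and let $a^*(x)$ be the smallest optimal action. Property 1 makes $a^*$ nondecreasing in $\psi$. Each $\gamma_b$ is a maximum of monotone functions of $\psi$, so $J_b=\{\gamma_b\le\Delta\}$ is an interval in that order.

Let $B$ be an inclusion-minimal subset of the range of $a^*$ whose intervals cover all contexts. This gives the first claim. By minimality, each interval has a point lying in no other. Two intervals can meet only if these private points are adjacent, since their union would otherwise contain a third one. Each interval therefore meets at most two others.

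List $B$ as $b_1<b_2<\cdots$, and choose $x_i$ with $a^*(x_i)=b_i$. The scores $\psi(x_i)$ increase, and $x_i\in J_{b_i}$. If $J_{b_i}$ contained $x_{i+3}$, it would meet three other intervals. Hence, whenever $\psi(x)\ge\psi(x_{i+3})$,
$$\gamma_{b_i}(x)-\gamma_{b_{i+3}}(x)\ge\ell(x_{i+3},b_i)-\ell(x_{i+3},b_{i+3})>\Delta.$$
Among the indices with $\psi(x_i)\le\psi(x)$, each residue class modulo 3 thus contains at most $1+y/\Delta$ actions with $\gamma_{b_i}(x)\le y$. The other indices are handled symmetrically. □

## Appendix B: Proof of Theorem 1(ii)

If $K<256$ or $d<10\log K$, part (i) suffices. Otherwise, let the contexts be uniform on $\{\pm1\}^d$. Let $\Psi$ consist of the $N=2^d-1$ nonconstant parity functions $\chi_1,\dots,\chi_N$.

Let $P_0$ be the law under which every cost is a fair coin. Choose an action $b$ whose number of plays $N_b$ satisfies $\mathbb E_0N_b\le T/K$. Put $n=\lceil16T/K\rceil$ and $\alpha=\sqrt{d/(16n)}\le1/16$. Under $P_j$, change the mean cost of $b$ to $1/2-\alpha\chi_j(x)$. Property 1 holds with $\psi=\chi_j$ and with $b$ placed last.

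Let $\Lambda_j$ be the likelihood ratio process of $P_j$ against $P_0$, stopped at the $n$-th play of $b$. Each such play multiplies it by $1+2\alpha\chi_j(x_t)(1-2L_t)$. At all times, therefore,
$$\mathbb E_0\Lambda_j^2\le(1+4\alpha^2)^n\le e^{d/4}.$$

The average $\bar\Lambda=N^{-1}\sum_j\Lambda_j$ is a martingale. Whichever action is chosen, its increment at time $t$ is at most $2\alpha|N^{-1}\sum_j\Lambda_{j,t-1}\chi_j(x_t)|$ in absolute value. The parities are orthonormal, and $x_t$ is independent of the past. Summing over the rounds gives
$$\mathbb E_0(\bar\Lambda_T-1)^2\le\frac{4\alpha^2Te^{d/4}}N\le\frac{Kd\,e^{d/4}}{64N}\le\frac1{256},$$
where the last step uses $K\le e^{d/10}$ and $d\ge55$.

Since $P_0(N_b\ge n)\le1/16$, some $j$ has $P_j(N_b\ge n)\le1/8$. For this $j$, we get $\mathbb E_jN_b\le n+T/8\le T/4$. Action $b$ beats all others by $\alpha$ on half of the contexts, so the regret is at least $\alpha(T/2-T/4)=\Omega(\sqrt{KdT})$. □

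## Appendix C: Proof of Lemma 4

Put $M=M_b(C)$, $n=\lceil32\lambda/\tau^2\rceil$ and $\beta=n\tau/2$. Let $S_i$ be the sum of the first $i$ reports. Reject at the first $i\le n$ with $S_i<i\theta-\beta$, and accept if there is none.

By Hoeffding's maximal inequality, $|S_i-iM|\le\beta$ for all $i\le n$, except with probability $2e^{-\lambda}$. On this event, the test accepts if $M\ge\theta$. Surviving step $i$ implies $i(\theta-M)\le2\beta$, so acceptance implies $M\ge\theta-\tau$. If the test stops at step $i$, it survived step $i-1$. Its charge is then at most $1+2\beta+16\tau n=O(\lambda/\tau)$. □

## Appendix D: Proof of Lemma 5

**A finite cover.** Let $\mathcal S$ consist of the sets $\{x\in C:\psi'(x)\in I_{\pi(x)}\}$, where $\psi'\in\Psi$ and the $I_s$ are half-lines, possibly empty or full. By Property 1, $\mathcal S$ contains
$$S^+=C\cap\{g\ge\theta+\tau\}\qquad\text{and}\qquad S^-=C\cap\{g\le\theta-\tau\}.$$
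By Sauer's lemma, $\Psi$ induces at most $(n^2+1)^d$ weak orders on $n$ points. Each order allows at most $2n+2$ half-lines per cell. Hence $\mathcal S$ has at most $(n+1)^{2D}$ traces on $n$ draws from $\nu$.

Take $n$ draws, and let $\mathcal S_0$ contain one representative of each trace. We use the following bound of Blumer et al. (1989). If a family has at most $m$ traces on any $2n$ points and $n\ge8/\zeta$, then with probability at least $1-2m2^{-\zeta n/2}$ every member of mass above $\zeta$ meets an I.I.D. sample of size $n$. Applied to symmetric differences, it shows that w.h.p. $S^+$ and $S^-$ differ from their representatives by mass $O(D\lambda/n)$. Here we use $\log n=O(\lambda)$.

**The weights.** Create experts $(S,+)$ and $(S,-)$ for each $S\in\mathcal S_0$, all of weight one. Process $n$ further draws. Before draw $t$, let $W_t^\pm(x)$ be the total weight of the experts of that sign whose sets contain $x$. Put
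$$f_t(x)=\frac{W_t^+(x)}{W_t^+(x)+W_t^-(x)},$$
with $0/0=0$. If $x_t\in C$, run a trial and set $Z_t=Y_t-\theta(x_t)$; otherwise set $Z_t=0$. In both cases $|Z_t|\le7$. Multiply each weight by $1+\eta r_t$, where $\eta=\tau/98$ and
$$r_t=\begin{cases}\mathbf 1_S(x_t)\,(1-f_t(x_t))\,Z_t&\text{for }(S,+),\\-\mathbf 1_S(x_t)\,f_t(x_t)\,Z_t&\text{for }(S,-).\end{cases}$$
The weights stay positive. Their sum does not change, because $W_t^+(1-f_t)=W_t^-f_t$. So no weight ever exceeds $2|\mathcal S_0|$.

**The error.** Fix an expert $(S,+)$, and put $A_t=\int_S(1-f_t)(g-\theta-\tau)\,d\nu$. Conditionally on the past, $\mathbb E\,r_t^2\le49\int_S(1-f_t)\,d\nu$. Since $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$,
$$\mathbb E\,(1+\eta r_t)^{-1}\le1-\eta A_t\le e^{-\eta A_t}.$$
Thus $\exp(\eta\sum_{i\le t}A_i)$, divided by the expert's weight after draw $t$, is a supermartingale. By Markov's inequality, w.h.p.
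$$\eta\sum_{t\le n}A_t\le\lambda+\log(2|\mathcal S_0|)=O(D\lambda).$$
With $f=n^{-1}\sum_tf_t$, this and the same argument for $(S,-)$ give
$$\int_S(1-f)(g-\theta-\tau)\,d\nu\le O\Bigl(\frac{D\lambda}{\tau n}\Bigr),\qquad \int_Sf\,(\theta-\tau-g)\,d\nu\le O\Bigl(\frac{D\lambda}{\tau n}\Bigr).$$

Apply these bounds to the representatives of $S^+$ and $S^-$, respectively. The integrands are bounded, so passing to $S^\pm$ themselves adds $O(D\lambda/n)$. Finally, let $C'=\{x\in C:U\le f(x)\}$, where $U$ is an appended uniform coordinate not used before. Taking $n$ to be a large constant times $D\lambda/(\tau\delta)$ proves (3). □
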